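# Evaluating Monotone Functions with Small DNF and CNF under Attribute Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We are given a monotone function by both a DNF and a CNF of size at most $m$. The attributes are independent, each can be observed at a cost, and we want to determine the function's value at minimum expected cost. Kaplan, Kushilevitz and Mansour gave an $O(\log m)$-approximation for unit costs and the uniform distribution. Deshpande, Hellerstein and Kletenik extended this ratio to all costs and product distributions. We ask whether it is the right ratio.

**Upper bound:** For arbitrary costs, and probabilities bounded away from 0 and 1, we achieve ratio $O(\log m/\log T)$ in time $2^{O(T)}$ whenever $\log^5 m\le T\le m$. This is $O(\log m/\log\log m)$ in quasi-polynomial time.

**Lower bound:** This tradeoff is optimal up to a constant factor, assuming that polynomial approximation of densest subhypergraph is subexponentially hard. The assumption follows from subexponential hardness of learning parity from sparse noisy equations. The bound holds for the uniform distribution with two distinct costs, and it shows that the known polynomial-time ratio is optimal up to a factor $O(\log\log m)$.

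**Few observations:** If $T$ bounds the expected number of observed attributes instead, the same tradeoff is tight with no hardness assumption.

**Unit costs:** Under a stronger form of the assumption, there is a $c>0$ such that polynomial time cannot achieve ratio $(\log m)^c$, even for unit costs and the uniform distribution.

## 1 Introduction

Suppose that a clinic decides on a treatment by a fixed rule applied to laboratory tests, and that a positive result never argues against treating. The rule is fully documented. One list gives the sets of positive results that justify treatment, and another gives the sets of negative results that exclude it. Tests have different prices and independent outcomes. Which test should be ordered next?

If the outcomes could be foreseen, the cheapest justification would be found by scanning the two lists. Any difficulty therefore comes from uncertainty. Yet the known algorithms treat the problem as an instance of set cover, and they pay the logarithmic factor of the greedy method. The hardness of set cover does not explain this factor, because here all the minimal covers are part of the input.

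We show, under a hardness assumption, that uncertainty accounts for nearly the whole logarithm. The difficult case is one where many inexpensive tests, if well chosen, reveal which expensive test to order. We also show that a small part of the logarithm can be saved when no outcome is too rare. In quasi-polynomial time the two bounds meet at $\log m/\log\log m$.

### 1.1 Our Model and Notation

An *instance of size $m$* consists of a non-constant monotone function $f:\{0,1\}^n\to\{0,1\}$, costs $c_i>0$, and probabilities $p_i$. The function is given by a monotone DNF with at most $m$ terms and a monotone CNF with at most $m$ clauses. We also require $n\le m$. This changes $\log m$ by at most a factor of two, since such a function depends on at most $m^2$ attributes [9]. Logarithms are to base two.

The attributes $x_i$ are independent, with $\Pr[x_i=1]=p_i$. The distribution is *$\beta$-balanced* if $\beta\le p_i\le1-\beta$ for every $i$.

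A *strategy* observes attributes adaptively until their values determine $f(x)$. We fix an optimal deterministic strategy, write $C^*(x)$ for its cost on $x$, and let $\mathrm{OPT}=E[C^*(x)]$. An algorithm receives an instance and then acts as a strategy. It has *ratio* $\rho$ if its expected cost is at most $\rho\cdot\mathrm{OPT}$. Running times omit a factor polynomial in the bit length of the costs and probabilities.

Given a partial assignment $\psi$, a term is *live* if $\psi$ sets none of its attributes to 0. A clause is *live* if $\psi$ sets none of its attributes to 1. We use two consequences of monotonicity.

- **(M1)** The assignment $\psi$ forces $f=1$ iff it sets a whole term of the DNF to 1, iff no clause is live. It forces $f=0$ iff it sets a whole clause of the CNF to 0, iff no term is live.
- **(M2)** Every term shares an attribute with every clause.

For (M1), set the unassigned attributes all to 0 or all to 1. For (M2), consider the input whose ones are exactly the attributes of the term.

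### 1.2 Our Results

Our hardness results use a hypothesis $\mathrm{DS}(\delta)$, stated precisely in Section 4. It says that circuits of size $2^{\nu^\delta}$ cannot approximate the densest subhypergraph of a hypergraph of size $\nu$ within some small power of $\nu$.

1. **A sublogarithmic ratio** (Theorem 2.1). Let the costs be arbitrary and the distribution $\beta$-balanced for a constant $\beta$. For $\log^5m\le T\le m$, we achieve ratio $O(\log m/\log T)$ in time $2^{O(T)}$.

2. **A matching lower bound** (Theorem 4.1). Assume $\mathrm{DS}(\delta)$ for some $\delta>0$. For $\log m\le T\le m$, time $2^{O(T)}$ does not allow ratio $o(\log m/\log T)$, even for the uniform distribution.

3. **An unconditional tradeoff** (Theorem 3.2). In the setting of item 1, consider strategies that observe at most $T$ attributes in expectation. The best ratio they can guarantee is $\Theta(\log m/\log T)$, regardless of running time.

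4. **Unit costs** (Theorem 4.2). Assume $\mathrm{DS}(\delta)$ for some $\delta>2/3$. Then, for some $c>0$, polynomial time does not allow ratio $(\log m)^c$, even for unit costs and the uniform distribution.

Under the assumption of item 2, the best ratios for balanced distributions and arbitrary costs are as follows.

| Running time | Best ratio |
|---|---|
| polynomial | between $\Omega(\log m/\log\log m)$ and $O(\log m)$ |
| $2^{O((\log m)^a)}$, constant $a\ge5$ | $\Theta\big(\log m/(a\log\log m)\big)$ |
| $2^{O(m^\alpha)}$, constant $0<\alpha\le1$ | $\Theta(1/\alpha)$ |

Some gaps remain. We do not obtain ratio $o(\log m)$ in polynomial time, nor for arbitrarily biased attributes. The exponent $c$ in item 4 is small, and we do not claim that it is tight.

### 1.3 Related work

Kaplan, Kushilevitz and Mansour [12] treated unit costs and the uniform distribution by interleaving two greedy procedures, one for the terms and one for the clauses. Deshpande, Hellerstein and Kletenik [7] obtained ratio $O(\log m)$ for all costs and product distributions, without assuming monotonicity. They reduce the problem to stochastic submodular cover, for which see also [11]. We use their potential, the number of live terms times the number of live clauses. Charging each cost scale to a tail probability of the optimum, as we do, is familiar from [11].

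We know of no earlier sublogarithmic ratio in quasi-polynomial time for arbitrary costs, and no earlier inapproximability result for monotone functions given by both formulas. Other representations have been studied. Allen et al. [2] consider functions given only by a monotone DNF, and Zong, Lehtonen and Rintanen [17] prove #P-hardness of exact optimization for monotone formulas. Blanc, Lange and Tan [6] consider strategies that may err. Ghuge, Moondra and Singh [10] consider correlated attributes.

Li, Liang and Mussmann [14] found a tradeoff of a similar form for the uniform decision tree problem, namely ratio $O(1/\alpha)$ in time exponential in roughly $m^\alpha$. There the input is one of $m$ listed possibilities. Here the distribution has full support, and an optimal strategy may need far more observations than we can search over.

The best known polynomial-time ratio for densest subgraph is about $\nu^{1/4}$ [4], and polynomial integrality gaps survive polynomially many rounds of the Lasserre hierarchy [5]. Deriving hardness of such problems from random constraint systems goes back to Feige [8]. Applebaum [3] obtained a polynomial gap for hypergraphs from local pseudorandom generators. Our appendix adapts these ideas to the parameters we need.

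**Organization:** Section 2 gives the algorithm. Section 3 embeds an arbitrary monotone DNF in a function that also has a small CNF, and derives the unconditional tradeoff. Section 4 proves the hardness results. Appendix A derives $\mathrm{DS}(\delta)$ from the hardness of sparse noisy equations.

## 2 A Sublogarithmic Ratio

For about the price of the optimal strategy, the greedy method removes a constant fraction of the live clauses or terms. We show that, with constant probability, the same price suffices to remove all but a $1/R$ fraction. The decision tree that does so has depth only $O(R\log m)$, so it can be found by exhaustive search.

**Theorem 2.1.** *For every integer $2\le R\le m$ there is a deterministic algorithm with the following guarantees on $\beta$-balanced instances of size $m$ with arbitrary costs.*

1. *Its ratio is $O(\log m/\log R)$.*
2. *It observes $O(R\beta^{-2}\log^2m)$ attributes in expectation.*
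3. *It runs in time $n^{O(R\beta^{-2}\log m)}$.*

For constant $\beta$ and $\log^5m\le T\le m$, take $R=\lfloor\sqrt T\rfloor$. The ratio is then $O(\log m/\log T)$, the time is $2^{O(T)}$, and the expected number of observations is $o(T)$.

### 2.1 The algorithm Lookahead

Let $\Phi(\psi)$ be the number of live terms times the number of live clauses. It is at most $m^2$ and never increases. By (M1), it vanishes exactly when $f$ is determined. Set
$$w=\lceil\beta^{-1}\ln(32m)\rceil,\qquad d=\lceil16Rw/\beta\rceil,\qquad B_j=2^j\min_ic_i\quad(j\ge0).$$

Consider a decision tree on the attributes unassigned by $\psi$. We call it a *$B$-step at $\psi$* if

- its depth is at most $d$,
- each of its paths costs at most $B$, and
- with probability at least $1/8$ it extends $\psi$ to an assignment $\psi'$ with $\Phi(\psi')\le\Phi(\psi)/R$.

Algorithm Lookahead works in rounds. While $\Phi(\psi)>0$, it finds the least $j$ for which a $B_j$-step at $\psi$ exists, and executes such a step. We call $B_j$ the *budget* of the round.

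For a given $B$, the tree with the largest success probability is found by dynamic programming. The states are the extensions of $\psi$ by at most $d$ attributes of total cost at most $B$. There are at most $(2n+1)^d$ of them.

### 2.2 The analysis of Lookahead

The optimal strategy may be much deeper than $d$. The next lemma shortens it by inventing the answers to most of its questions.

**Lemma 2.2.** *If $\Phi(\psi)>0$ and $\Pr[C^*(x)\le B\mid\psi]\ge1/2$, then there is a $B$-step at $\psi$.*

*Proof.* All probabilities are conditioned on $\psi$. Let $S$ be the strategy that follows the optimal one, takes known values from $\psi$, and halts before its new observations would cost more than $B$. By (M1), with probability at least $1/2$ it ends knowing a true term or a false clause.

Call a live term or clause *short* if it has at most $w$ attributes unassigned by $\psi$. The probability that some other live term is true, or some other live clause is false, is at most $2m(1-\beta)^w\le1/16$. So $S$ finds a short true term with probability at least $7/32$, or it finds a short false clause with that probability. The cases are symmetric, and we treat the first.

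Let $\mathcal C$ be the set of clauses live at $\psi$. We simulate $S$ while maintaining the set $\mathcal C'\subseteq\mathcal C$ of clauses that are live under our actual observations. When $S$ asks for $x_i$, we do the following.

- If $x_i$ belongs to at least $|\mathcal C|/(Rw)$ clauses of $\mathcal C'$, we observe it and give $S$ its value.
- Otherwise we give $S$ a private coin that equals 1 with probability $p_i$.

Since the attributes are independent, the answers seen by $S$ have their usual distribution. Our actual cost is at most $B$.

Each actual observation equals 1 with probability at least $\beta$, and then it removes at least $|\mathcal C|/(Rw)$ clauses from $\mathcal C'$. This happens at most $Rw$ times. The expected number of actual observations is thus at most $Rw/\beta$, and it exceeds $d$ with probability at most $1/16$.

Suppose that the simulated $S$ finds a short true term $t$, and consider a clause that remains in $\mathcal C'$. By (M2) it contains an attribute $x_i$ of $t$. Because the clause is still live, the value 1 of $x_i$ came neither from $\psi$ nor from an actual observation. It came from a coin, so $x_i$ belongs to fewer than $|\mathcal C|/(Rw)$ clauses of $\mathcal C'$. The term has at most $w$ such attributes. Hence $|\mathcal C'|\le|\mathcal C|/R$, and $\Phi$ has dropped by a factor of $R$.

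Now cut off the simulation before it makes observation number $d+1$. It still succeeds with probability at least $7/32-1/16>1/8$. Fixing the best outcome of the private coins gives a $B$-step. □

*Proof of Theorem 2.1.* By Lemma 2.2, a $B_j$-step exists whenever $B_j\ge\sum_ic_i$. Each round observes a new attribute, so there are at most $n$ rounds. This gives the running time.

Let $\ell=\lfloor2\log m/\log R\rfloor+1$. After $\ell$ rounds that divide $\Phi$ by $R$, we have $\Phi=0$. Each round does so with conditional probability at least $1/8$. So from any state the expected number of remaining rounds is at most $8\ell$. The expected number of observations is therefore at most $8\ell d$.

Let $E_j$ be the event that some round has budget $B_j$. Counting from the first such round, the expected cost of all rounds with this budget is at most $8\ell B_j\Pr[E_j]$.

Let $j\ge1$, and let $\psi$ be the state at the start of that first round. There is no $B_{j-1}$-step at $\psi$, so Lemma 2.2 gives $\Pr[C^*>B_{j-1}\mid\psi]>1/2$. These states partition $E_j$, and hence $\Pr[E_j]\le2\Pr[C^*>B_{j-1}]$. The total expected cost is at most
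$$8\ell\Big(B_0+2\,E\Big[\sum_{j\ge1:\,B_{j-1}<C^*}B_j\Big]\Big)\le8\ell\,(B_0+8\,\mathrm{OPT})\le72\,\ell\cdot\mathrm{OPT}.\qquad\square$$

**Remark.** For unit costs and constant $\beta$, quasi-polynomial time allows ratio $1+\epsilon$. With $R=2$, Lookahead finishes from any state at expected cost at most $W=O(\log^2m)$. Precede it by the tree of depth $\lceil W/\epsilon\rceil$ that minimizes expected cost plus $W$ times the probability of not finishing. Truncating the optimal strategy shows, by Markov's inequality, that this minimum is at most $(1+\epsilon)\mathrm{OPT}$.

Lemma 2.2 used monotonicity to find a listed term inside the optimal strategy's observations. A direct encoding of set cover shows that monotonicity cannot be dropped.

**Proposition 2.3.** *If the formulas may contain negations, then ratio $o(\log m)$ in time $2^{m^{o(1)}}$, even for the uniform distribution, implies $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{n^{o(1)}})$.*

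*Proof.* For some $c>0$, it is NP-hard to approximate the minimum size $s$ of a set cover within $c\log M$, where $M$ bounds the number of sets and of elements [16]. Give each (nonempty) set $M$ attributes of cost 1. Add $\lceil\log M\rceil$ address attributes of cost $M$, and map the addresses onto the elements. Let $f$ be the OR of the attributes of all sets that contain the addressed element. It has a DNF and a CNF of size $O(M^3)$.

Searching for a 1 in each set of a minimum cover, and observing everything if this fails, costs at most $3s$ in expectation for large $M$. Conversely, every execution of every strategy costs at least $s$. It either observes an address attribute, or sees ones in sets that form a cover, or observes all the attributes of all the sets. So the cost of one run of an algorithm with ratio $\rho$ estimates $s$ within a factor $9\rho$, with probability at least $2/3$. □

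## 3 Strategies with Few Observations

A monotone DNF may need exponentially many clauses. We now add attributes that make the CNF small while keeping it valuable to find a true term.

Let $g=t_1\vee\dots\vee t_N$ be a monotone DNF whose terms have at most $w$ attributes. Terms may be repeated. Introduce new attributes $y_1,\dots,y_N$, called *selectors*. For $2\le K\le N/2$, define
$$g^{(K)}(x,y)=\Big[\sum_jy_j\ge K\Big]\ \vee\ \bigvee_{j=1}^N\big(y_j\wedge t_j(x)\big).$$

**Lemma 3.1.** *The function $g^{(K)}$ has a monotone DNF and a monotone CNF with at most $(Nw+1)^K$ terms and clauses, constructible in time polynomial in this bound. Any partial assignment that determines $g^{(K)}$ either assigns at least $K$ selectors or sets a whole term of $g$ to 1.*

*Proof.* The definition gives a DNF with $\binom NK+N\le(N+1)^K$ terms.

For the CNF, take a set $A$ of at most $K-1$ indices, and choose one attribute from $t_j$ for each $j\in A$. Form the clause consisting of the chosen attributes and all $y_j$ with $j\notin A$. There are at most $(Nw+1)^{K-1}$ such clauses. If one of them is false then $g^{(K)}=0$. Conversely, if $g^{(K)}=0$, then some clause with $A=\{j:y_j=1\}$ is false.

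Each clause contains at least $N-K+1\ge K$ selectors. The last claim now follows from (M1). □

When selectors are expensive, a strategy that finds true terms of $g$ can buy only a few of them, and any other strategy buys at least $K$. If $N$ and $w$ are polynomial in $T$, then size $m$ permits $K=\Theta(\log m/\log T)$.

**Theorem 3.2.** *For all large $m$ and all $\log m\le T\le m$, there is an instance of size $m$ with the uniform distribution on which every strategy that observes at most $T$ attributes in expectation has cost $\Omega(\log m/\log T)\cdot\mathrm{OPT}$. For $T\ge\log^5m$ and constant $\beta$, Lookahead matches this bound on every $\beta$-balanced instance.*

*Proof.* The second statement follows from Theorem 2.1. For the first, let $w=\lceil\log(16T)\rceil$, and let $g$ consist of $N=4^w$ disjoint terms of width $w$. Put $K=\lfloor\log m/\log(Nw+1)\rfloor$. If $K<2$, the claimed ratio is a constant and there is nothing to prove. Otherwise $K=\Theta(\log m/\log T)$ and $K\le N/2$, and $g^{(K)}$ has size $m$. The attributes of $g$ cost 1, and the selectors cost $Y=Nw$.

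One strategy observes all the attributes of $g$, and then observes selectors of true terms until one equals 1. This costs at most $3Y$ in expectation. It fails with probability $(1-2^{-w-1})^N\le\exp(-2^{w-1})\le1/N$, and in that case it observes all the selectors. Thus $\mathrm{OPT}\le4Y$.

A strategy with at most $T$ expected observations makes at most $4T$ of them with probability at least $3/4$. Each newly touched term is true with probability $2^{-w}$, so the first $4T$ observations touch a true term with probability at most $1/4$. By Lemma 3.1, the strategy pays at least $KY$ with probability at least $1/2$. □

## 4 Hardness of Approximation

In Theorem 3.2 a true term takes many observations to find, but it is obvious where to look. To bound running time, we need a DNF for which deciding where to look is hard.

Fix an integer $k\ge2$ and a constant $\gamma>0$. An input of size $\nu$ to the *gap problem* is a simple $k$-uniform hypergraph $H$ with at most $\nu$ vertices and at most $\nu$ edges, together with integers $1\le s,r\le\nu$. It is promised to be of one of two kinds.

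- **Dense:** some set of at most $s$ vertices contains at least $r$ edges.
- **Sparse:** every set of at most $\nu^\gamma s$ vertices contains at most $\nu^{-\gamma}r$ edges.

**Hypothesis $\mathrm{DS}(\delta)$.** *There are $k$ and $\gamma$ such that, for all large $\nu$, no circuit of size $2^{\nu^\delta}$ solves the gap problem on all inputs of size $\nu$.*

The hypothesis remains true if $\gamma$ is decreased. A bounded-error randomized procedure can be made into a circuit with polynomial overhead, by amplifying it and fixing its coins. So it suffices to give randomized reductions.

**Theorem 4.1.** *Assume $\mathrm{DS}(\delta)$ for some $\delta>0$. There is an $\epsilon>0$ such that, for every function $T$ with $\log m\le T(m)\le m$, no randomized algorithm running in time $2^{O(T(m))}$ has ratio $\epsilon\log m/\log T(m)$ for all large $m$. This holds even for the uniform distribution and two distinct costs.*

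**Theorem 4.2.** *Assume $\mathrm{DS}(\delta)$ for some $\delta>2/3$. There is a $c>0$ such that no randomized polynomial-time algorithm has ratio $(\log m)^c$ for all large $m$, even for the uniform distribution and unit costs.*

By the remark in Section 2, Theorem 4.2 cannot be extended to quasi-polynomial time.

### 4.1 A DNF that is hard to search

Sparseness restricts fixed sets of vertices, whereas a strategy can follow up on partial successes. To limit this advantage, we let each vertex supply random keys, and we reward an edge only when its keys sum to zero. The sum says nothing until all but one of the keys have been paid for. Each vertex supplies two of the keys, so by then the strategy has paid at every vertex of the edge.

Let $G$ be the largest power of two that is at most $\nu^{\gamma/(10k)}$. Let $P$ be a power of two with $2G\le P\le\nu$, and put
$$b=\log(P/G),\qquad Y=2sPb.$$

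For each vertex $v$, side $\sigma\in\{1,2\}$ and key $a\in\mathbb Z_P$, create a *lamp* $z(v,\sigma,a)$, which is the AND of $b$ new uniform attributes. Lamps are *lit* (equal to 1) independently with probability $G/P$. The $P$ lamps with the same $v$ and $\sigma$ form a *group*.

For each edge $e$, and each choice of $2k$ keys $a_{v,\sigma}$ (for $v\in e$ and $\sigma\in\{1,2\}$) with sum zero in $\mathbb Z_P$, create the term
$$\bigwedge_{v\in e,\ \sigma\in\{1,2\}}z(v,\sigma,a_{v,\sigma}).$$
Each edge has $P^{2k-1}$ terms of width $2kb$. For a set $F$ of edges, let $g_F$ be the OR of their terms. Any $s$ vertices own $Y$ attributes in total.

**Lemma 4.3.** *If $|F|\ge2P$, then $\Pr[g_F=0]\le3\nu\exp(-G/8)$.*

*Proof.* By the Chernoff bound, every group has at least $G/2$ lit lamps, except with probability $2\nu\exp(-G/8)$. Condition on the numbers of lit lamps, all at least $G/2$. The lit sets are then independent uniform subsets of the given sizes. We may generate each of them by drawing $G/2$ independent uniform keys, and then adding random further keys until it has the right size.

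This gives $G/2$ independent trials, each supplying one uniform lit key from every group. In one trial, the $2k$ keys of an edge sum to zero with probability $1/P$. These events are pairwise independent, because of two distinct edges each has a vertex outside the other. By Chebyshev's inequality, none of the events for $F$ occurs with probability at most $P/|F|\le1/2$. So all the trials fail with probability at most $2^{-G/2}$. □

Say that a strategy *finds* a term when it has observed all its attributes to be 1.

**Lemma 4.4.** *Suppose that $H$ is sparse. With probability $1-o(1)$ as $\nu\to\infty$, any strategy finds fewer than $r/(8P)$ distinct terms in its first $GY$ observations of lamp attributes.*

*Proof.* We help the strategy by revealing a whole lamp as soon as it touches one of the lamp's attributes. It touches at most $GY$ lamps, and each is lit with probability $G/P$ independently of the past. Let $S$ be the set of lit lamps revealed so far. Call a term *complete* when all its lamps are in $S$. Every found term is complete.

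Call $S$ *regular* if $|S|\le\nu^\gamma s$ and $S$ has at most $2G$ lamps in each group. The expected final size of $S$ is at most
$$GY\cdot G/P=2G^2sb=o(\nu^\gamma s).$$
Also, some group has more than $2G$ lit lamps with probability at most $2\nu\exp(-G/3)$. So $S$ stays regular with probability $1-o(1)$. We stop the process if $S$ becomes irregular.

Let $S$ be regular, and count the terms that have at least $2k-1$ of their lamps in $S$. Each vertex has two lamps in such a term, so every vertex of its edge owns a lamp of $S$. By sparseness there are at most $\nu^{-\gamma}r$ such edges. Given the edge, choose the exceptional position in $2k$ ways and the other keys in at most $(2G)^{2k-1}$ ways. The last key is then forced. The number of these terms is therefore at most
$$Z=2k\,(2G)^{2k-1}\nu^{-\gamma}r.$$

When a lamp is about to be revealed, count the terms that contain it and have all their other lamps in $S$. Exactly these terms become complete if the lamp is lit. A term is counted at most once in the whole process. Since $S$ only grows, and is regular before the last reveal, the counts sum to at most $Z$. Hence the expected number of complete terms is at most
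$$\frac GP\,Z=k\,(2G)^{2k}\nu^{-\gamma}\,\frac rP=o(r/P).$$
Markov's inequality finishes the proof. □

### 4.2 Two costs

*Proof of Theorem 4.1.* Suppose that such an algorithm exists. Fix a large $m$, and write $T=T(m)$ and $\rho=\epsilon\log m/\log T$. Necessarily $\rho\ge1$. Let $\nu=\lceil T^C\rceil$, where the constant $C\ge1$ is large enough that $G\ge T$ and $\nu^\delta\ge T^2$. Set
$$K=\Big\lfloor\frac{\log m}{(2k+2)\log\nu}\Big\rfloor,\qquad\epsilon=\frac1{34\,C\,(2k+2)}.$$
Then $16\rho\le\lfloor17\rho\rfloor\le K\le\log m\le G$.

We solve the gap problem on inputs of size $\nu$. If $H$ has no edges, it is sparse. If it has an edge and $r<\nu^\gamma$, it is not sparse. In the remaining case, choose a power of two $P$ with $r/4<P\le r/2$. For large $\nu$ we have $P\ge2G$.

Let $g$ list the terms of all the edges of $H$, with each term repeated $G$ times. It has $N$ terms of width $w=2kb$, where $2K\le N\le\nu^{2k+1}$. Both $Nw+1$ and the number of attributes of $g^{(K)}$ are at most $\nu^{2k+2}$. By Lemma 3.1, $g^{(K)}$ is an instance of size $m$. The lamp attributes cost 1, and the selectors cost $Y$.

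Suppose that $H$ is dense. Observe the at most $Y$ attributes of the dense vertex set. Since $r\ge2P$, Lemma 4.3 shows that this finds a term, except with probability $3\nu\exp(-G/8)$. Then observe the selectors of the $G$ copies of that term until one equals 1. This costs at most $2Y$ in expectation, and fails with probability $2^{-G}$. After either failure observe everything, at a cost polynomial in $\nu$. Thus $\mathrm{OPT}\le4Y$. The algorithm's expected cost is at most $4\rho Y\le KY/4$, so it pays less than $KY$ with probability at least $3/4$.

Suppose that $H$ is sparse. An execution that pays less than $KY$ observes fewer than $K$ selectors and fewer than $GY$ lamp attributes. By Lemma 3.1, it finds a term. The selectors are independent of the lamps, so we may regard them as private coins and apply Lemma 4.4. Since $r/(8P)<1$, such an execution has probability $o(1)$.

One run on a random input therefore distinguishes the two cases. Building the instance and running the algorithm take time $2^{O(T)}$, because $T\ge\log m$. This yields a circuit of size $2^{O(T)}\le2^{\nu^\delta}$, contradicting $\mathrm{DS}(\delta)$. □

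### 4.3 Unit costs

Without expensive selectors we need another way to keep the CNF small. We split the edges into small blocks and require a true term in every block. The attributes of a dense set serve all the blocks at once.

*Proof of Theorem 4.2.* Decrease $\gamma$ so that $2/3+\gamma<\delta$. Let $c=\gamma/(20k)$ and $h=\lceil\nu^{2/3}\rceil$, and suppose that a polynomial-time algorithm has ratio $(\log m)^c$.

If $H$ has fewer than $r$ edges, it is not dense. If $r<16Gh$, we decide whether it is dense by trying all sets of $r$ edges, in time $2^{O(Gh\log\nu)}=2^{o(\nu^\delta)}$. In the remaining case, choose a power of two $P$ with
$$\frac r{8h}<P\le\frac r{4h}.$$
Then $2G\le P\le\nu^{1/3}$. Assign the edges independently and uniformly to blocks $F_1,\dots,F_h$, and let
$$f=g_{F_1}\wedge\dots\wedge g_{F_h}.$$

For the analysis fix $r$ edges of $H$, taken inside the dense set if $H$ is dense. By the Chernoff bound, with probability $1-o(1)$ every block has at most $2\nu^{1/3}$ edges and contains at least $r/(2h)\ge2P$ of the fixed edges. We condition on this event. (The reduction answers arbitrarily if some block is empty or too large.)

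Multiplying out gives a monotone DNF for $f$ with at most $(\nu^{2k})^h$ terms. Each $g_{F_j}$ involves at most $2\nu^{1/3}\cdot2kPb=O(\nu^{2/3}\log\nu)$ attributes, so a monotone CNF for it can be read off its truth table. Together these give a CNF for $f$. We obtain an instance of size $m=2^{\Theta(\nu^{2/3}\log\nu)}$, in time polynomial in $m$. For large $\nu$, the algorithm's ratio on it is at most $\nu^c\le G/8$.

Suppose that $H$ is dense. By Lemma 4.3, observing the attributes of the dense set finds a term in every block, except with probability $3h\nu\exp(-G/8)$. So $\mathrm{OPT}\le2Y$, and the algorithm makes at most $GY$ observations with probability at least $3/4$.

Suppose that $H$ is sparse. Lemma 4.3 still shows that $f=1$ with probability $1-o(1)$. By (M1), the algorithm must then find a term in each of the $h$ blocks. Since $h>r/(8P)$, Lemma 4.4 shows that it makes more than $GY$ observations with probability $1-o(1)$.

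Again one run distinguishes the cases. The total time is $2^{o(\nu^\delta)}$, contradicting $\mathrm{DS}(\delta)$. □

## A Deriving the hypothesis from sparse noisy equations

Draw $M=\lceil d^{1+a}\rceil$ independent uniform $k$-subsets $S_1,\dots,S_M$ of $[d]$, and attach a bit to each. In the *random* case the bits are independent and uniform. In the *planted* case, bit $j$ is $\sum_{i\in S_j}\xi_i$ for a uniform secret $\xi\in\mathbb F_2^d$, flipped independently with probability $\eta$.

**Sparse LPN with exponent $\delta$.** *There are constants $k\ge3$, $a>0$ and $0<\eta<1/2$ such that, for all large $d$, no circuit of size $2^{d^\delta}$ distinguishes the two cases with advantage $1/d$.*

This is a subexponential form of a standard assumption originating in [1, 8]. For $k=3$ and $a<1/2$, the known refutation algorithms take time $\exp(\tilde O(d^{1-2a}))$ [15], and sum-of-squares lower bounds match this [13]. These results are consistent with every exponent $\delta<1$, for sufficiently small $a$.

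**Theorem A.1.** *Sparse LPN with exponent $\delta$ implies $\mathrm{DS}(\delta')$ for every $0<\delta'<\delta$.*

*Proof.* Discarding equations cannot help a distinguisher, so we may assume $a\le1/4$ and $(1+2a)\delta'<\delta$. Given a large $\nu$, set
$$d=\lfloor\nu^{1/(1+2a)}\rfloor,\qquad u=\Big\lfloor\frac{a\log d}{2k+2}\Big\rfloor,\qquad Q=2^u.$$
Thus $Q^{k+1}\le d^{a/2}$.

Attach $u$ bits to each $S_j$, forming a vector $v_j\in\mathbb F_2^u$. Either all $u$ coordinates are random, or all are planted with independent secrets and noise. By a hybrid argument, distinguishing these cases with advantage $1-o(1)$ gives advantage $(1-o(1))/u>1/d$ in the original problem.

Build a hypergraph on $[d]\times\mathbb F_2^u$. For each $j$, include all edges $\{(i,\alpha_i):i\in S_j\}$ with $\sum_i\alpha_i=v_j$. There are $dQ\le\nu$ vertices and at most $MQ^{k-1}\le\nu$ edges. Let $s=d$ and $r=\lceil M(1-\eta)^u/2\rceil$.

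In the planted case, consider the $d$ vertices given by the secrets. They contain one edge for every $j$ whose $u$ bits are all unflipped. By the Chernoff bound, there are at least $r$ such indices with probability $1-o(1)$. The sets $S_j$ are distinct with probability $1-O(M^2/d^3)=1-o(1)$. So the hypergraph is dense with probability $1-o(1)$.

In the random case, put $\Lambda=\nu^\gamma$. Fix a set $W$ of at most $\Lambda d$ vertices, of which $\ell_i$ have first coordinate $i$. The numbers of edges inside $W$ contributed by the $M$ equations are independent and lie in $[0,Q^{k-1}]$. By Maclaurin's inequality, each has mean
$$\frac1Q\,E\Big[\prod_{i\in S_j}\ell_i\Big]\le\frac{\Lambda^k}Q.$$
By the Chernoff bound, their sum exceeds $2M\Lambda^k/Q$ with probability at most
$$\exp\big(-M/(3Q^k)\big)\le\exp\big(-d^{1+a/2}Q/3\big).$$
There are at most $2^{dQ}$ sets $W$, so with probability $1-o(1)$ none of them exceeds this bound. Finally,
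$$\frac{2M\Lambda^k/Q}{r}\le\frac{4\nu^{\gamma k}}{(2-2\eta)^u}\le\nu^{-\gamma}$$
for a small enough constant $\gamma$, since $(2-2\eta)^u=\nu^{\Omega(1)}$. So the hypergraph is sparse with probability $1-o(1)$.

A circuit of size $2^{\nu^{\delta'}}$ for the gap problem would therefore give a distinguisher of size $2^{\nu^{\delta'}}+\mathrm{poly}(d)\le2^{d^\delta}$, a contradiction. □
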